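\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{Remark}{Remark}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\e{\mathbf{e}}
\def\s{\mathbf{s}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\R{\mathbf{R}}
\def\one{\mathbf{1}}
\def\Real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\calS{\mathcal{S}}
\def\calV{\mathcal{V}}
\def\calC{\mathcal{C}}
\def\calB{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\CVaR}{CVaR}

\title{Robust Mixture Portfolios under Partial Ambiguity:\\ Exact Reformulations and the Optimal Exponential Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

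\begin{document}
\maketitle

\begin{abstract}
An insurer must often invest while knowing little about stressed markets or how often they occur. Shyamalkumar and Wang model this by a two-regime mixture with an uncertain weight and a Wasserstein ball around the stress regime. For mean-variance disutility they prove exponential convergence when the radius peaks at the nominal weight and the weight is nearly known. For mean-CVaR disutility their rate is $O(1/\sqrt T)$. We allow any number of regimes and any compact set of weights and radii. We derive exact reformulations, and show that the earlier min-max formulas can overstate the worst case. We then give an algorithm whose error decays as $\exp(-T/(5\sqrt\kappa))$ after $T$ products with each covariance matrix, where $\kappa$ bounds the condition numbers of these matrices. The exponent does not depend on the ambiguity set, the means, the risk aversion or the number of assets. The result covers the mean-variance problem for all reference laws with positive definite covariance, and the mean-CVaR problem for elliptical reference laws. Among deterministic methods based on such products, the exponent is optimal up to a constant factor.
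\end{abstract}

\section{Introduction}

Asset-liability management draws on a long record of ordinary markets and a very short record of crises. An insurer may trust its model of the former, while doubting both the severity and the frequency of the latter. A robust allocation guards against every model compatible with these doubts. Since the allocation is recomputed for each business strategy under review, its computational cost matters. In particular, one would not want to understate one's doubts in order to keep the optimization fast.

To state the problem, let $\R\in\Real^d$ be the vector of asset returns, and let the portfolio $\x$ lie in $\Delta=\{\x\ge0:\one'\x=1\}$. Given a disutility $D$ and an ambiguity set $\calS$ of laws for $\R$, we seek
\[
\min_{\x\in\Delta}\ \sup_{P\in\calS} D_P(-\x'\R).
\]
A common choice of $\calS$ is a Wasserstein ball; see \citet{MK} and \citet{BCZ}. Another is a family of mixtures of known laws with uncertain weights; see \citet{ZF}. \citet{TY} study partial ambiguity, in which some components of a mixture are trusted and others are not.

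The closest work to ours is \citet{SW}, who apply partial ambiguity to portfolio selection. Their stress weight $q$ ranges over $[q_0-\varepsilon,q_0+\varepsilon]$, and their stress law over a Wasserstein ball of radius $r(q)$. They pass to a convex-nonconcave min-max problem and solve it by projected subgradient descent. For mean-variance disutility the rate is $O(1/T)$. Their Theorem 3 makes it exponential if $r\in C^2$, $r'(q_0)=0$, $r''(q_0)<0$ and $\varepsilon$ is small enough, with an exponent that depends on $r$ and $d$. These hypotheses force concavity in $q$. For mean-CVaR disutility their Theorem 6 gives $O(1/\sqrt T)$.

General convex optimization offers other routes to exponential convergence. Cutting-plane methods need a number of subgradients proportional to $d$ for each digit of accuracy; see \citet{LSW}. The minimax scheme of \citet[Section 2.3]{Nes} needs smooth and strongly convex pieces. Here their constants would depend on the radii and the means, and for CVaR the pieces are not smooth. After our reformulation the objective is a convex monotone function of the regime volatilities, so it is fully composite in the sense of \citet{DN}. Their linear rate is governed by the ratio of smoothness to strong convexity of the inner functions. The accelerated rate of \citet{ZG} is governed by the square root of a weighted version of that ratio. However, a volatility is a norm, and it is flat along rays. On $\Delta$ the ratio is at most $(\kappa d)^{3/2}$, and it equals $d^{3/2}$ even for the identity covariance. These guarantees therefore carry a power of $d$. In contrast, accelerated projected gradient solves the nominal Markowitz problem with $O(\sqrt\kappa)$ steps per digit; see \citet{Nes}, and \citet{NW} for a recent implementation.

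We show that the robust problems can be solved at this nominal rate. Our contributions are the following.
\begin{enumerate}[label=\roman*.]
\item We reformulate both problems exactly, for any number of regimes and any compact set of weights and radii. Theorems 1 and 5 of \citet{SW} exchange a minimum with a supremum over a set that need not be convex, and in general they give only upper bounds.
\item We prove the rate $\exp(-T/(5\sqrt\kappa))$ with no smoothness, concavity or smallness condition on the ambiguity. It holds for every convex monotone function of the volatilities, and it allows inexact steps.
\item We prove a lower bound with an exponent of the same order, for every set of weights and radii.
\end{enumerate}
The algorithm borrows the auxiliary center of geometric descent \citep{BLS}, the weights of estimate sequences \citep{Nes}, and the Nystr\"om approximation of a matrix \citep{WS}. The steps that replace strong convexity are Lemma \ref{lem:cut} and the normalization of the potential in \eqref{eq:pot}. The lower bound adapts the classical construction of \citet{NY} and \citet[Section 2.1]{Nes} to the simplex.

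Section 2 treats the mean-variance problem and contains the main result, Theorem \ref{thm:rate}. Section 3 treats the mean-CVaR problem. Section 4 discusses short sales and the limits of our results. The Appendix states the two theorems that we quote.

\textbf{Notation:} $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the 2-, 1- and $\infty$-norms. We write $\hat\x=\x/\|\x\|$ and $t_+=\max(t,0)$. The symbol $\preceq$ is the positive semidefinite order, and $\dagger$ is the pseudoinverse. For $i=1,2$, $\mathbb B_{W_i}(P,r)$ is the closed Wasserstein ball of order $i$ with the $i$-norm as ground metric. We often use that $d^{-1/2}\le\|\x\|\le1$ on $\Delta$.

\section{Mean-Variance Disutility with Mixture Ambiguity}

Consider $K$ regimes with reference laws $P_1^0,\dots,P_K^0$, means $\mu_j$ and positive definite covariance matrices $\Sigma_j$. We are given $\ell_j>0$ and $\kappa\ge1$ with
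\begin{equation}\label{eq:cond}
\ell_jI\preceq\Sigma_j\preceq\kappa\ell_jI,\qquad j=1,\dots,K.
\end{equation}
The scales $\ell_j$ may differ arbitrarily. Put $\sigma_j(\x)=\sqrt{\x'\Sigma_j\x}$ and $\sigma=(\sigma_1,\dots,\sigma_K)$.

Let $\Theta$ be a nonempty compact set of pairs $\theta=(\mathbf q,\mathbf r)$, where $\mathbf q$ is a probability vector of length $K$ and $\mathbf r\in\Real_+^K$. Define
\begin{equation}\label{eq:amb}
\calS=\bigcup_{\theta\in\Theta}\calS_\theta,\qquad
\calS_\theta=\Big\{\sum_{j=1}^Kq_jP_j:\ P_j\in\mathbb B_{W_2}(P_j^0,r_j)\Big\}.
\end{equation}
The model of \citet{SW} has $K=2$, $\mathbf q=(1-q,q)$ and $\mathbf r=(0,r(q))$ with $|q-q_0|\le\varepsilon$. For $\gamma>0$, our problem is
\begin{equation}\tag{Opt 1}\label{opt1}
F^*=\min_{\x\in\Delta}F(\x),\qquad F(\x)=\sup_{P\in\calS}\big(\Var_P(\x'\R)-\gamma\E_P(\x'\R)\big).
\end{equation}

The following definition lists all that our convergence theorem needs from the objective. Let $\calB=\prod_j[0,2\sqrt{\kappa\ell_j}]$.

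\begin{definition}
A continuous convex function $\Phi:\Delta\times\calB\to\Real$ is admissible with constant $G>0$ if, for all $\x\in\Delta$, $\s,\tilde\s\in\calB$ and $t\ge0$,
\begin{equation}\label{eq:adm}
\tilde s_j\le s_j+t\sqrt{\ell_j}\ \text{ for all }j\quad\Longrightarrow\quad\Phi(\x,\tilde\s)\le\Phi(\x,\s)+Gt.
\end{equation}
\end{definition}

Thus $\Phi$ is nondecreasing and Lipschitz in $\s$. In particular, $\Phi(\x,\sigma(\x))$ is convex in $\x$. To put \eqref{opt1} in this form, let
\[
h(\theta,\x,\s,a)=\sum_{j=1}^Kq_j\Big(r_j\|\x\|+\sqrt{s_j^2+(\mu_j'\x-a)^2}\Big)^2-\gamma a+\frac{\gamma^2}4,
\]
and
\begin{equation}\label{eq:Phi}
\Phi(\x,\s)=\max_{\theta\in\Theta}\min_{a\in\Real}h(\theta,\x,\s,a),\qquad
\tilde\Phi(\x,\s)=\min_{a\in\Real}\max_{\theta\in\Theta}h(\theta,\x,\s,a).
\end{equation}
All proofs for this section are in the next subsection.

\begin{Theorem}\label{thm:exact}
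The objective of \eqref{opt1} is $F(\x)=\Phi(\x,\sigma(\x))$. Both $\Phi$ and $\tilde\Phi$ are admissible with
\[
G=2\max_{\theta\in\Theta}\sum_jq_j\sqrt{\ell_j}\,\big(r_j+2\sqrt{\kappa\ell_j}\big).
\]
\end{Theorem}

Up to a shift of $a$ by $\gamma/2$, Theorem 1 of \citet{SW} uses $\tilde\Phi$ in place of $\Phi$. By Theorem \ref{thm:fan} in the Appendix, the two agree when $h$ is concave in $q$, as it is under the hypotheses of their Theorem 3. Otherwise they can differ.

\begin{Proposition}\label{prop:gap}
There is a two-regime instance with positive definite covariances, $\gamma>0$, a positive $r\in C^2([0,1])$ and $[q_0-\varepsilon,q_0+\varepsilon]\subset(0,1)$, for which $\min_{\x\in\Delta}\tilde\Phi(\x,\sigma(\x))>F^*$.
\end{Proposition}

Our algorithm replaces each $\Sigma_j$ by a conservative matrix that is a multiple of the identity plus a term of low rank. Let $\calV$ be the column space of a matrix $V$, and let $Q$ be the orthogonal projector onto $\calV^\perp$. With $M_j=\Sigma_j-\ell_jI$, put
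\begin{equation}\label{eq:sur}
N_j=M_jV(V'M_jV)^\dagger V'M_j,\qquad
\Sigma_j^\calV=\ell_jI+N_j+(2\kappa-1)\ell_jQ.
\end{equation}
Forming $\Sigma_j^\calV$ requires only $\Sigma_jV$. For $\calV=\{0\}$ it is $2\kappa\ell_jI$. Write
\[
\sigma_j^\calV(\x)=\sqrt{\x'\Sigma_j^\calV\x},\qquad F^\calV(\x)=\Phi(\x,\sigma^\calV(\x)),\qquad\Gamma=\kappa\sqrt d\,G.
\]
We call $\x\in\Delta$ a \emph{$\delta$-solution for $\calV$} if $F^\calV(\x)\le\min_\Delta F^\calV+\delta\Gamma$.

\begin{algorithm}[ht]
\caption{Low-Rank Majorization for Robust Portfolios}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Initialize:} Find a $\delta$-solution $\x_0$ for $\calV_0=\{0\}$. Set $U_0=F^{\calV_0}(\x_0)$, $\e_0=\x_0$, $\z_0=0$, $A_0=1$ and $B_0=\Gamma$.
\For{$k=1,\dots,T$}
\State Find a $\delta$-solution $\x_k$ for $\calV_k=\operatorname{span}(\x_{k-1},\z_{k-1})$.
\State Set $U_k=F^{\calV_k}(\x_k)$, $D_k=U_{k-1}-U_k$ and $\e_k=Q_k\x_k$, where $Q_k$ projects onto $\calV_k^\perp$.
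\State If $D_k\le0$ or $\e_k=0$, leave the loop.
\State Update the weights:
\begin{align*}
\beta_k&=\sqrt{\frac{A_{k-1}D_k\|\x_k\|}{20\kappa^2B_{k-1}\|\e_k\|^2}},&
\alpha_k&=\frac{\|\e_{k-1}\|}{16\kappa\beta_k\|\e_k\|},\\
B_k&=(1+\beta_k)B_{k-1},&A_k&=(1+\alpha_k)A_{k-1}.
\end{align*}
\State Set $\w_k=(\x_k+(2\kappa-1)\e_k)/\|\x_k\|$.
\State Let $\z_k$ be the projection of $(\z_{k-1}+\beta_k\w_k)/(1+\beta_k)$ onto the unit ball.
\EndFor
\State \textbf{Return} $\bar\x$, a computed $\x_k$ with the smallest $U_k$.
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{algo}, $\z_k$ is a known linear combination of $\z_{k-1}$, $\x_{k-1}$ and $\x_k$. Hence each iteration needs only one new product with each $\Sigma_j$. We now state the main result.

\begin{Theorem}\label{thm:rate}
Assume \eqref{eq:cond}. Let $\Phi$ be any admissible function, $F(\x)=\Phi(\x,\sigma(\x))$ and $F^*=\min_\Delta F$. For all $T\ge1$ and $\delta\in[0,1]$, Algorithm \ref{algo} satisfies
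\begin{equation}\label{eq:rate}
F(\bar\x)-F^*\le\Gamma\max\Big\{3d^2\exp\Big(-\frac T{5\sqrt\kappa}\Big),\ 12\,\delta^{1/4}\Big\}.
\end{equation}
In particular, this holds for \eqref{opt1} with every ambiguity set of the form \eqref{eq:amb}.
\end{Theorem}

For $\eta\in(0,1)$, an error of $\eta\Gamma$ is thus reached in $\lceil5\sqrt\kappa\log(3d^2/\eta)\rceil$ iterations with $\delta=(\eta/12)^4$. The ambiguity set enters only through $\Gamma$. Since $\tilde\Phi$ is admissible, the same rate holds for the min-max problem of \citet{SW}, for every $r$ and $\varepsilon$.

We next account for the cost of line 3. Both functions in \eqref{eq:Phi} have the form
\begin{equation}\label{eq:phi}
\phi(\mu_1'\x,\dots,\mu_K'\x,\|\x\|,\|\x\|_\infty,\s),
\end{equation}
where $\phi$ is convex on $\Real^K\times\Real_+^{K+2}$ and nondecreasing in its last $K+2$ arguments. The argument $\|\x\|_\infty$ is used only in Section 3. Evaluating $\phi$ is a search for the worst weight, and its cost does not involve $d$. Like \citet{SW}, we take this search as a primitive.

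\begin{Proposition}\label{prop:cost}
Let $\delta>0$, and let $\Xi\ge2$ bound $d$, $\kappa$, $\gamma$, $1/(\delta\Gamma)$, all $\ell_j$ and $\|\mu_j\|$, and all radii in $\Theta$. For either function in \eqref{eq:Phi}, an iteration of Algorithm \ref{algo} can be carried out with one product with each $\Sigma_j$, $\operatorname{poly}(K,\log\Xi)$ evaluations of $\phi$, and $d\cdot\operatorname{poly}(K,\log\Xi)$ further arithmetic operations.
\end{Proposition}

For dense covariance matrices and many assets, the products therefore dominate the work. Our last theorem of this section shows that their number cannot be reduced by more than a constant factor at high accuracy. Call a deterministic method a \emph{$T$-product method} if it knows all data except the $\Sigma_j$, observes $\Sigma_1\bv,\dots,\Sigma_K\bv$ for $T$ adaptively chosen vectors $\bv$, and returns $\bar\x\in\Delta$. Its other computations are unrestricted.

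\begin{Theorem}\label{thm:lower}
Fix $\Theta$, $\gamma$, $\kappa>1$ and $T\ge1$, and let $d=2T+3$. For every $T$-product method there are centered Gaussian reference laws satisfying \eqref{eq:cond} for which, in \eqref{opt1},
\begin{equation}\label{eq:lower}
F(\bar\x)-F^*\ge\frac{\Gamma}{5\kappa^2d^6}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2T+2}.
\end{equation}
Here $\Gamma$ is formed with the constant $G$ of Theorem \ref{thm:exact}.
\end{Theorem}

\subsection{Proofs of Results}

\subsubsection{Proof of Theorem \ref{thm:exact}}

Fix $\x\in\Delta$ and $\theta\in\Theta$, and put $Y=\x'\R$. We have
\[
\Var_PY-\gamma\E_PY=\min_{a\in\Real}\big\{\E_P(Y-a)^2-\gamma a+\gamma^2/4\big\}.
\]
The minimizer $\E_PY+\gamma/2$ stays in a compact interval as $P$ ranges over $\calS_\theta$. Mixing couplings shows that Wasserstein balls are convex, so $\calS_\theta$ is convex. By Theorem \ref{thm:fan}, the supremum over $\calS_\theta$ commutes with the minimum over that interval. By weak duality it then commutes with the minimum over $\Real$.

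Let $S_j=(\sigma_j(\x)^2+(\mu_j'\x-a)^2)^{1/2}>0$. Then
\[
\sup_{P_j\in\mathbb B_{W_2}(P_j^0,r_j)}\E_{P_j}(Y-a)^2=(r_j\|\x\|+S_j)^2,
\]
as in Lemma 4 of \citet{SW}. Indeed, Minkowski's inequality gives the upper bound, and the image of $P_j^0$ under $\R\mapsto\R+r_j(\x'\R-a)\hat\x/S_j$ attains it. The worst case over $\calS_\theta$ is therefore $\min_ah(\theta,\x,\sigma(\x),a)$. This is upper semicontinuous in $\theta$, so it has a maximum on $\Theta$, and $F(\x)=\Phi(\x,\sigma(\x))$.

The function $h$ is jointly convex in $(\x,\s,a)\in\Real^{d+K+1}$. It is bounded below by $-\gamma\max_j|\mu_j'\x|$. Maxima and partial minima preserve convexity, so $\Phi$ and $\tilde\Phi$ are finite and convex on $\Real^{d+K}$, hence continuous. On $\Delta\times\calB$, $h$ is nondecreasing in $s_j$ with slope at most $2q_j(r_j+2\sqrt{\kappa\ell_j})$. Thus $h$ satisfies \eqref{eq:adm} for every $\theta$ and $a$, and so do $\Phi$ and $\tilde\Phi$. \qed

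\subsubsection{Proof of Proposition \ref{prop:gap}}

Take $d=1$, $\mu_1=1$, $\mu_2=0$ and $q\in[1/5,1/2]$. On this interval let $r(q)=(q(1-q))^{-1/2}-1$, and extend it to a positive $C^2$ function on $[0,1]$. In the limiting case $\s=0$, $\gamma=0$,
\[
h=(1-q)(1-a)^2+q(r(q)+|a|)^2\ge1+(a-m(q))^2,\qquad m(q)=1-\sqrt{\frac q{1-q}},
\]
with equality for $a\ge0$. The range of $m$ is $[0,1/2]$. Hence $\max_q\min_ah=1$, whereas $\min_a\max_qh=17/16$. Both values are continuous in $(\s,\gamma)$ near zero, since $a$ may be confined to a fixed compact interval. The gap therefore persists for small positive variances and small $\gamma>0$. \qed

\subsubsection{Proof of Theorem \ref{thm:rate}}

Dividing $\Phi$ by $\Gamma$ does not change the points $\x_k$ and $\z_k$, so we assume $\Gamma=1$. We need two lemmas.

\begin{lemma}\label{lem:sur}
For every subspace $\calV$ we have $0\preceq N_j\preceq M_j$ and
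\begin{equation}\label{eq:order}
\Sigma_j+\kappa\ell_jQ\preceq\Sigma_j^\calV\preceq\Sigma_j+2\kappa\ell_jQ\preceq3\kappa\ell_jI.
\end{equation}
For $\x\in\Delta$, both $\sigma(\x)$ and $\sigma^\calV(\x)$ lie in $\calB$, and
\begin{equation}\label{eq:sandwich}
F(\x)\le F^\calV(\x)\le F(\x)+\|Q\x\|^2.
\end{equation}
\end{lemma}

\begin{proof}
We have $N_j=M_j^{1/2}\Pi M_j^{1/2}$, where $\Pi$ is the orthogonal projector onto $M_j^{1/2}\calV$. Hence $0\preceq N_j\preceq M_j\preceq(\kappa-1)\ell_jI$, and $M_j-N_j$ vanishes on $\calV$. It follows that $0\preceq M_j-N_j\preceq(\kappa-1)\ell_jQ$. Since $\Sigma_j^\calV-\Sigma_j=(2\kappa-1)\ell_jQ-(M_j-N_j)$, we obtain \eqref{eq:order} and membership in $\calB$. On $\Delta$ we have $\sigma_j\ge\sqrt{\ell_j/d}$, so
\[
0\le\sigma_j^\calV(\x)-\sigma_j(\x)\le\frac{2\kappa\ell_j\|Q\x\|^2}{2\sigma_j(\x)}\le\kappa\sqrt d\,\|Q\x\|^2\sqrt{\ell_j}.
\]
Now \eqref{eq:adm} gives \eqref{eq:sandwich}.
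\end{proof}

The next lemma bounds the improvement that any portfolio can offer in terms of the last decrease $D_k$. It exploits the amount by which the previous step overestimated the volatilities. Put $\xi=7\sqrt\delta$ and
\[
b_k=\kappa\|\e_k\|\|\e_{k-1}\|,\qquad g_k(\x)=\x_k'\x+(2\kappa-1)\e_k'\x-\|\x_k\|\|\x\|.
\]
The function $g_k$ is concave.

\begin{lemma}\label{lem:cut}
Suppose that $\x_k$ has been computed, with $k\ge1$. If $\x\in\Delta$ and $F(\x)<U_k-\xi$, then $g_k(\x)>0$ and
\[
b_k\big(U_k-\xi-F(\x)\big)\le(D_k+\xi)\,g_k(\x).
\]
\end{lemma}

\begin{proof}
Write $C_j=\Sigma_j^{\calV_k}$, $\s^+=\sigma^{\calV_k}(\x_k)$ and $\s^-=\sigma^{\calV_{k-1}}(\x_{k-1})$. Below, $N_j$ is formed with $\calV_k$. We first show that, for $(\y,\s)\in\Delta\times\calB$,
\begin{equation}\label{eq:lin}
s_j^+s_j\ge\x_k'C_j\y\ \text{ for all }j\quad\Longrightarrow\quad\Phi(\y,\s)\ge U_k-\xi.
\end{equation}
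For $t\in(0,1]$ let $\y_t=\x_k+t(\y-\x_k)$. By \eqref{eq:order}, $(\y-\x_k)'C_j(\y-\x_k)\le12\kappa\ell_j$ and $s_j^+\ge\sqrt{\ell_j/d}$. The premise of \eqref{eq:lin} then gives
\[
\sigma_j^{\calV_k}(\y_t)\le\frac{\y_t'C_j\y_t+(s_j^+)^2}{2s_j^+}\le(1-t)s_j^++ts_j+6t^2\kappa\sqrt d\sqrt{\ell_j}.
\]
By \eqref{eq:adm} and convexity,
\[
U_k-\delta\le F^{\calV_k}(\y_t)\le(1-t)U_k+t\Phi(\y,\s)+6t^2.
\]
Taking $t=\sqrt\delta$, or $t\downarrow0$ if $\delta=0$, proves \eqref{eq:lin}.

We now examine the premise at two points. First, $(s_j^+)^2\ge\ell_j\|\x_k\|^2+\x_k'N_j\x_k$ and $\sigma_j(\x)^2\ge\ell_j\|\x\|^2+\x'N_j\x$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:first}
s_j^+\sigma_j(\x)\ge\ell_j\|\x_k\|\|\x\|+\x_k'N_j\x=\x_k'C_j\x-\ell_jg_k(\x).
\end{equation}
Second, \eqref{eq:order} for $\calV_k$ and for $\calV_{k-1}$, together with $\Sigma_j\succeq\ell_jI+N_j$, gives
\begin{align*}
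(s_j^+)^2&\ge\x_k'(\ell_jI+N_j)\x_k+\kappa\ell_j\|\e_k\|^2,\\
(s_j^-)^2&\ge\x_{k-1}'(\ell_jI+N_j)\x_{k-1}+\kappa\ell_j\|\e_{k-1}\|^2.
\end{align*}
Since $Q_k\x_{k-1}=0$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:second}
s_j^+s_j^-\ge\x_k'C_j\x_{k-1}+\ell_jb_k.
\end{equation}

Let $g=g_k(\x)$. If $g\le0$, then \eqref{eq:first} and \eqref{eq:lin} give $F(\x)\ge U_k-\xi$, contrary to the hypothesis. So $g>0$. Consider
\[
(\y,\s)=\frac{b_k\,(\x,\sigma(\x))+g\,(\x_{k-1},\s^-)}{b_k+g}.
\]
The deficit in \eqref{eq:first} and the surplus in \eqref{eq:second} cancel for all $j$ at once, so \eqref{eq:lin} applies. By convexity, $U_k-\xi\le(b_kF(\x)+gU_{k-1})/(b_k+g)$. This rearranges to the claim.
\end{proof}

We return to the theorem. Let $\eta>0$ be the right side of \eqref{eq:rate}, and let $\x^*$ minimize $F$. Since $F(\x_k)\le U_k$, it suffices to derive a contradiction from the assumption that
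\[
U_k>F^*+\eta\quad\text{for every computed }U_k.
\]
By \eqref{eq:sandwich}, $U_0\le F^*+1+\delta\le F^*+2$, so $\eta<2$. Also $\delta\le\sqrt\delta\le\eta^2/144$. Hence $5\xi\le35\eta^2/144<\eta$ and $\delta<\eta/2$.

\medskip\noindent\textbf{Step 1: the loop is not left early.} Let $\y=\x_{k-1}+\frac\eta2(\x^*-\x_{k-1})$. Then $F(\y)\le U_{k-1}-\eta^2/2$ and $\|Q_k\y\|\le\eta/2$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:desc}
D_k\ge\eta^2/4-\delta\ge35\eta^2/144\ge5\xi,
\end{equation}
and in particular $D_k>0$. Lemma \ref{lem:cut} gives $g_k(\x^*)>0$, which is impossible if $\e_k=0$. So all $T$ iterations are completed.

\medskip\noindent\textbf{Step 2: comparison sets.} For $0\le k\le T$, let $\calC_k$ be the convex hull of
\[
(\x_k,U_k),\ \dots,\ (\x_T,U_T),\ (\x^*,F^*).
\]
Then $\calC_k\subset\calC_{k-1}$, and $F^*\le f\le U_k$ for $(\x,f)\in\calC_k$. We claim that for $k\ge1$,
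\begin{equation}\label{eq:cut}
0\le b_k(U_k-f)\le\tfrac32D_k\,g_k(\x),\qquad(\x,f)\in\calC_k.
\end{equation}
As $g_k$ is concave, it suffices to check the generating points. At $(\x_k,U_k)$ we have $g_k(\x_k)=(2\kappa-1)\|\e_k\|^2\ge0$. Every other generating point has $F(\x)\le f<U_k$ and $U_k-f\ge5\xi$. There $U_k-\xi-F(\x)\ge\frac45(U_k-f)>0$. Since $D_k+\xi\le\frac65D_k$ by \eqref{eq:desc}, Lemma \ref{lem:cut} gives \eqref{eq:cut}.

Define $H_k(\x)=\|\x\|\,\|\hat\x-\z_k\|^2$ and
\begin{equation}\label{eq:pot}
\psi_k(\x,f)=A_k(U_k-f)+B_kH_k(\x),\qquad\Psi_k=\max_{(\x,f)\in\calC_k}\frac{\psi_k(\x,f)}{\|\x\|^2}.
\end{equation}
Note that $\Psi_k>0$ and $\Psi_0\le2d+\sqrt d\le3d$. The next two steps show that $\Psi_k\le\Psi_{k-1}$.

\medskip\noindent\textbf{Step 3: $\psi_k\le\psi_{k-1}$ at points of $\calC_k$ with $\|\x\|\le5\|\x_k\|$.} Put $\omega=\|Q_k\w_k\|=2\kappa\|\e_k\|/\|\x_k\|$. The vectors $\w_k$ and $\hat\x_k$ have the same projection onto $\calV_k$, so $\|\w_k\|^2\le1+\omega^2$. Since $\z_{k-1}\in\calV_k$, we have $\|\w_k-\z_{k-1}\|\ge\omega$. Projection onto the unit ball does not increase the distance to $\hat\x$. Therefore
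\begin{align*}
(1+\beta_k)\|\hat\x-\z_k\|^2
&\le\|\hat\x-\z_{k-1}\|^2+\beta_k\|\hat\x-\w_k\|^2-\frac{\beta_k}{1+\beta_k}\|\w_k-\z_{k-1}\|^2\\
&\le\|\hat\x-\z_{k-1}\|^2-2\beta_k(\w_k'\hat\x-1)+\beta_k^2\omega^2.
\end{align*}
Multiply by $B_{k-1}\|\x\|$. Using $\w_k'\x-\|\x\|=g_k(\x)/\|\x_k\|$ and the definition of $\beta_k$, we get
\[
B_kH_k(\x)-B_{k-1}H_{k-1}(\x)\le-\frac{2\beta_kB_{k-1}g_k(\x)}{\|\x_k\|}+A_{k-1}D_k\frac{\|\x\|}{5\|\x_k\|}.
\]
By \eqref{eq:cut} and the definitions of $\alpha_k$ and $\beta_k$,
\[
\alpha_kA_{k-1}(U_k-f)\le\frac{3A_{k-1}D_k\,g_k(\x)}{32\kappa^2\beta_k\|\e_k\|^2}=\frac{15}8\cdot\frac{\beta_kB_{k-1}g_k(\x)}{\|\x_k\|}.
\]
Moreover, $A_k(U_k-f)-A_{k-1}(U_{k-1}-f)=\alpha_kA_{k-1}(U_k-f)-A_{k-1}D_k$. Adding these relations and using $g_k(\x)\ge0$, we obtain
\[
\psi_k(\x,f)-\psi_{k-1}(\x,f)\le A_{k-1}D_k\Big(\frac{\|\x\|}{5\|\x_k\|}-1\Big)\le0.
\]

\medskip\noindent\textbf{Step 4: a maximizer $(\x,f)$ in \eqref{eq:pot} has $\|\x\|\le5\|\x_k\|$.} Put $\lambda=\|\x_k\|/\|\x\|$ and $\psi=\psi_k(\x,f)=\Psi_k\|\x\|^2>0$. We have $H_k(\x)=(1+\|\z_k\|^2)\|\x\|-2\z_k'\x$. Hence $\nabla H_k(\x)'\x=H_k(\x)$, and
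\[
\nabla H_k(\x)'\x_k=H_k(\x_k)-\frac{1+\|\z_k\|^2}2\,\|\x_k\|\,\|\hat\x-\hat\x_k\|^2\ge-H_k(\x_k)-2\lambda H_k(\x).
\]
Here we used $\|\z_k\|\le1$ and $\|\hat\x-\hat\x_k\|^2\le2\|\hat\x-\z_k\|^2+2\|\hat\x_k-\z_k\|^2$. Furthermore,
\[
B_kH_k(\x)\le\psi,\qquad B_kH_k(\x_k)=\psi_k(\x_k,U_k)\le\Psi_k\|\x_k\|^2=\lambda^2\psi.
\]
Thus the derivative of $\psi_k$ at $(\x,f)$ in the direction $(\x_k-\x,U_k-f)$ is
\[
-\psi+B_k\nabla H_k(\x)'\x_k\ge-(1+\lambda)^2\psi.
\]
The derivative of $\Psi_k\|\cdot\|^2$ in that direction is $2\Psi_k\x'(\x_k-\x)\le2(\lambda-1)\psi$. The direction points into $\calC_k$, and $\psi_k-\Psi_k\|\cdot\|^2$ is maximal on $\calC_k$ at $(\x,f)$. Therefore $-(1+\lambda)^2\le2(\lambda-1)$, which gives $\lambda\ge\sqrt5-2>1/5$.

Applying Step 3 at this maximizer yields $\Psi_k\le\Psi_{k-1}$.

\medskip\noindent\textbf{Step 5: growth of the weights.} Since $\z_{T-1}\in\calV_T$ and $\|\x^*\|\le1$, we have $\|Q_T\x^*\|^2\le H_{T-1}(\x^*)$. By \eqref{eq:sandwich}, $\eta<U_T-F^*\le H_{T-1}(\x^*)+\delta$, so $H_{T-1}(\x^*)>\eta/2$. Consequently,
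\begin{equation}\label{eq:AB}
3d\ge\Psi_{T-1}\ge\psi_{T-1}(\x^*,F^*)\ge\eta\big(A_{T-1}+\tfrac12B_{T-1}\big)\ge\eta\sqrt{2A_{T-1}B_{T-1}}.
\end{equation}
Let $\nu=1/(4\sqrt\kappa)\le1/4$. By the Cauchy--Schwarz and weighted AM--GM inequalities,
\[
\sqrt{(1+\alpha_k)(1+\beta_k)}\ge1+\sqrt{\alpha_k\beta_k}=1+\nu\sqrt{\frac{\|\e_{k-1}\|}{\|\e_k\|}}\ge(1+\nu)\Big(\frac{\|\e_{k-1}\|}{\|\e_k\|}\Big)^{\frac\nu{2(1+\nu)}}.
\]
The last factors telescope. Their exponent is at most $1/10$, and $\|\e_0\|/\|\e_{T-1}\|\ge d^{-1/2}$. As $\log(1+\nu)\ge4\nu/5$, we get
\[
\sqrt{A_{T-1}B_{T-1}}\ge(1+\nu)^{T-1}d^{-1/20}\ge\tfrac45\,d^{-1/20}e^{T/(5\sqrt\kappa)}.
\]
Now \eqref{eq:AB} gives $\eta<3d^2e^{-T/(5\sqrt\kappa)}$, contradicting the definition of $\eta$. \qed

\subsubsection{Proof of Proposition \ref{prop:cost}}

Only the computation of a $\delta$-solution needs attention. We reduce it to convex problems in $O(K)$ variables. Let the orthonormal columns of $W\in\Real^{d\times n}$ span the sum of $\calV$, the spaces $\Sigma_j\calV$ and the lines $\Real\mu_j$. Then $n\le3K+2$. On the orthogonal complement of this span, $\Sigma_j^\calV$ acts as $2\kappa\ell_jI$. With $\zeta_\x=\|\x-WW'\x\|$, we thus have $F^\calV(\x)=\varphi(W'\x,\zeta_\x,\|\x\|_\infty)$, where
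\[
\varphi(\y,\zeta,u)=\phi\Big((\mu_j'W\y)_j,\ \sqrt{\|\y\|^2+\zeta_+^2},\ u_+,\ \Big(\sqrt{\y'W'\Sigma_j^\calV W\y+2\kappa\ell_j\zeta_+^2}\Big)_j\Big).
\]
The function $\varphi$ is convex on $\Real^{n+2}$ and nondecreasing in $\zeta$ and $u$. On the ball of radius $5$ it is bounded by a polynomial in $\Xi$. By convexity, it has a Lipschitz constant $L=\operatorname{poly}(\Xi)$ on the ball of radius $4$. Put $\Lambda=3L/(\delta\Gamma)$ and define, on $\Real^{n+1}$,
\begin{align}
Z(\y,u)&=\min_{\x\in\Delta}\Big(\|\x-W\y\|^2+\Lambda^2\|W'\x-\y\|^2+\Lambda^2\|(\x-u\one)_+\|^2\Big)^{1/2},\label{eq:Z}\\
\chi(\y,u)&=\varphi(\y,Z(\y,u),u)+LZ(\y,u)/\Lambda.\notag
\end{align}
Both functions are convex.

For $\x\in\Delta$, the point $(W'\x,\|\x\|_\infty)$ has norm at most $\sqrt2$. There $Z\le\zeta_\x\le1$, so $\chi\le F^\calV(\x)+\delta\Gamma/3$. Conversely, let $\|(\y,u)\|\le3$, and let $\x$ attain \eqref{eq:Z}. Then $\zeta_\x\le Z(\y,u)$, and
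\[
F^\calV(\x)\le\varphi\big(\y,\zeta_\x,\min(u,\|\x\|_\infty)\big)+L\big(\|W'\x-\y\|^2+(\|\x\|_\infty-u)_+^2\big)^{1/2}\le\chi(\y,u).
\]
Also, $F^\calV$ is $2L$-Lipschitz on $\Delta$. It therefore suffices to apply Theorem \ref{thm:gls} to $\chi$, with radius $2$ and accuracy at most $\min(1/2,\delta\Gamma/3)$, and then to find a point of $\Delta$ within $\delta\Gamma/(6L)$ of the minimizer in \eqref{eq:Z}.

It remains to compute $Z$ and its minimizer to any required accuracy. By Theorem \ref{thm:fan},
\[
Z(\y,u)^2=\max_{\bv\in\Real^n}\Big[\min_{\x\in\Delta}\big\{\|\x-W\y\|^2+\Lambda^2\|(\x-u\one)_+\|^2+2\bv'(W'\x-\y)\big\}-\frac{\|\bv\|^2}{\Lambda^2}\Big].
\]
The inner objective is separable. Each coordinate of its minimizer is a monotone piecewise linear function, with at most two breakpoints, of the multiplier of $\one'\x=1$. Sorting the breakpoints solves it in $O(dn+d\log d)$ operations. The outer objective is $2/\Lambda^2$-strongly concave, and its maximizer has norm at most $\Lambda^2(1+\|\y\|)$. The inner minimizer is $1$-Lipschitz in $\bv$, and it attains \eqref{eq:Z} at the optimal $\bv$. A second application of Theorem \ref{thm:gls} thus gives both quantities to $m$ digits in $d\cdot\operatorname{poly}(K,m,\log\Xi,\log(2+\|(\y,u)\|))$ operations. Nesting the two applications proves the claim. \qed

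\subsubsection{Proof of Theorem \ref{thm:lower}}

Let $n=T+1$, $\vartheta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\bu_0=\one/\sqrt d$. For orthonormal $\bu_0,\dots,\bu_n$, put
\[
\Sigma=\frac{\kappa+1}2I-\frac{\kappa-1}4\sum_{i=1}^nt_i(\bu_{i-1}\bu_i'+\bu_i\bu_{i-1}'),\qquad t_1=\frac1d,\quad t_i=1\ \ (i\ge2).
\]
Gershgorin's theorem gives $I\preceq\Sigma\preceq\kappa I$. Every reference law will be $N(0,\ell\Sigma)$, with $\ell_j=\ell$ large and fixed in advance.

Let $\bv_1,\dots,\bv_T$ be the queries and $\bv_n=\bar\x$ the output. Once $\bv_i$ is known, choose a unit vector $\bu_i$ orthogonal to $\bu_0,\dots,\bu_{i-1}$ and to $\bv_1,\dots,\bv_i$. This is possible because $2n<d$. The product $\Sigma\bv_i$ involves only $\bu_0,\dots,\bu_i$, so all answers are consistent with the final matrix. By construction, $\bu_n'\bar\x=0$.

Solving the tridiagonal stationarity equations shows that the minimizer of $\x'\Sigma\x$ subject to $\one'\x=1$ is
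\[
\x^\circ=\frac\one d+\sum_{i=1}^ny_i\bu_i,\qquad y_i=d^{-3/2}\,\frac{\vartheta^i-\vartheta^{2n+2-i}}{1-\vartheta^{2n+2}}.
\]
Since $0\le y_i\le d^{-3/2}$, we have $\|\x^\circ-\one/d\|\le1/d$, so $\x^\circ\in\Delta$. Moreover, $y_n\ge d^{-3/2}\vartheta^n/(n+1)$. Hence
\begin{equation}\label{eq:vargap}
\bar\x'\Sigma\bar\x-(\x^\circ)'\Sigma\x^\circ=(\bar\x-\x^\circ)'\Sigma(\bar\x-\x^\circ)\ge y_n^2\ge d^{-5}\vartheta^{2n}.
\end{equation}
Every $P\in\calS$ is within $W_2$-distance $\max_{\Theta}\|\mathbf r\|_\infty$ of $N(0,\ell\Sigma)$. So $F(\x)=\ell\,\x'\Sigma\x+O(\sqrt\ell)$ as $\ell\to\infty$, uniformly in $\x\in\Delta$ and in the $\bu_i$. Also $\Gamma/\ell\to4\kappa^{3/2}\sqrt d$. Thus \eqref{eq:vargap} implies \eqref{eq:lower} once $\ell$ exceeds a threshold that does not depend on the method. \qed

\section{Mean-CVaR Disutility with Mixture Ambiguity}

Solvency rules focus on the tail of the loss, which makes CVaR a natural substitute for variance. For $p\in(0,1)$ we use the representation of \citet{RU},
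\[
\CVaR_p(X)=\min_{\tau\in\Real}\Big\{\tau+\frac{\E(X-\tau)_+}{1-p}\Big\}.
\]
In this section the reference laws have finite means $\mu_j$, and $\calS$ is defined by \eqref{eq:amb} with $W_1$ in place of $W_2$. For $\rho>0$ the problem is
\begin{equation}\tag{Opt 2}\label{opt2}
F^*=\min_{\x\in\Delta}F(\x),\qquad F(\x)=\sup_{P\in\calS}\big(\E_P(-\x'\R)+\rho\CVaR_p(-\x'\R)\big),
\end{equation}
with CVaR computed under $P$. Put $c=\rho/(1-p)$ and $L_\tau(y)=-y+c(-y-\tau)_+$.

\begin{Theorem}\label{thm:cvar}
The objective of \eqref{opt2} is
\begin{equation}\label{eq:cvar}
F(\x)=\max_{\theta\in\Theta}\min_{\tau\in\Real}\Big\{\rho\tau+\sum_{j=1}^Kq_j\big[\E_{P_j^0}L_\tau(\x'\R)+(1+c)r_j\|\x\|_\infty\big]\Big\}.
\end{equation}
\end{Theorem}

For the rate, we assume that the reference laws are elliptical. That is, under $P_j^0$ the return $\x'\R$ has the law of $\mu_j'\x+\sigma_j(\x)Z_j$ for every $\x$, where $Z_j$ is symmetric and $0<\E|Z_j|<\infty$. Here $\Sigma_j$ is a dispersion matrix, and second moments need not exist. This class contains the Gaussian and Student $t$ regimes from which \citet{SW} simulate their data.

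\begin{Theorem}\label{thm:cvarrate}
Suppose that the reference laws are elliptical and satisfy \eqref{eq:cond}. Let $\Phi(\x,\s)$ be the right side of \eqref{eq:cvar} with $\E L_\tau(\mu_j'\x+s_jZ_j)$ in place of $\E_{P_j^0}L_\tau(\x'\R)$, and let $G=c\max_j\sqrt{\ell_j}\,\E|Z_j|$. The following hold for every $\Theta$.
\begin{enumerate}[label=\roman*.]
\item Algorithm \ref{algo} satisfies the exponential bound \eqref{eq:rate} for \eqref{opt2}.
\item Proposition \ref{prop:cost} holds, with $\Xi$ bounding $c$ and the $\E|Z_j|$ in place of $\gamma$.
\item Theorem \ref{thm:lower} holds for \eqref{opt2}, with the right side of \eqref{eq:lower} multiplied by $(1-p)c_p$. Here $c_p>0$ is the $\CVaR_p$ of a standard Gaussian variable.
\end{enumerate}
\end{Theorem}

\subsection{Proofs of Results}

\subsubsection{Proof of Theorem \ref{thm:cvar}}

Fix $\x$ and $\theta$. The expectation $\E_P|\x'\R|$ is bounded on $\calS_\theta$. By Markov's inequality, the $p$-quantiles of $-\x'\R$, which are the minimizing values of $\tau$, lie in one compact interval. Since $\calS_\theta$ is convex, Theorem \ref{thm:fan} exchanges the supremum over $\calS_\theta$ with the minimum over $\tau$, as in the proof of Theorem \ref{thm:exact}.

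It remains to use the identity
\[
\sup_{P_j\in\mathbb B_{W_1}(P_j^0,r_j)}\E_{P_j}L_\tau(\x'\R)=\E_{P_j^0}L_\tau(\x'\R)+(1+c)r_j\|\x\|_\infty,
\]
known from \citet{MK} and \citet{SW}. We recall the argument. The upper bound holds because $L_\tau$ is $(1+c)$-Lipschitz. For the lower bound, choose a coordinate where $\x$ is largest. With probability $t$, independently of $\R\sim P_j^0$, subtract $r_j/t$ from that coordinate of $\R$. The new law lies in the ball, and the expectation rises by at least $(1+c)r_j\|\x\|_\infty-tc\,\E_{P_j^0}(\x'\R+\tau)_+$. Let $t\downarrow0$. Maximizing over $\theta$ completes the proof. \qed

\begin{Remark}
The order of the operations in \eqref{eq:cvar} matters. Take $d=1$ and two Gaussian regimes whose losses have different $p$-quantiles. Let $D(q)$ be the nominal disutility at stress weight $q$, a smooth function of $q$. On a compact subinterval of $(0,1)$, set $r(q)=(C-D(q))/((1+c)q)$ with $C>\max D$. The inner minimum in \eqref{eq:cvar} then equals $C$ for every $q$. It is attained only at the $p$-quantile of the mixture, which varies with $q$. Hence the opposite order, used in Theorem 5 of \citet{SW}, gives a value strictly above $C=F^*$.
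\end{Remark}

\subsubsection{Proof of Theorem \ref{thm:cvarrate}}

By Theorem \ref{thm:cvar}, $F(\x)=\Phi(\x,\sigma(\x))$. The function $\E L_\tau(m+sZ_j)$ is jointly convex in $(m,s,\tau)$. It is even in $s$, hence nondecreasing for $s\ge0$. Since $\E Z_j=0$, it is $c\,\E|Z_j|$-Lipschitz in $s$. The minimum over $\tau$ is the disutility of an integrable mixture plus the radius term, so it is bounded uniformly in $\theta$. It follows that $\Phi$ is finite and convex on $\Real^{d+K}$, and admissible with the stated $G$. Theorem \ref{thm:rate} gives i.

The function $\Phi$ has the form \eqref{eq:phi}. Moreover, $|\phi|$ is bounded by a polynomial in $\Xi$ and the size of its arguments, because $|\rho\CVaR_p(X)|\le c\,\E|X|$. The proof of Proposition \ref{prop:cost} used nothing else about $\Phi$, so ii. follows.

For iii., use the instance in the proof of Theorem \ref{thm:lower}. Now $F(\x)=\rho c_p\sqrt{\ell\,\x'\Sigma\x}+O(1)$ uniformly as $\ell\to\infty$. Since $\x'\Sigma\x\le\kappa$ on $\Delta$, \eqref{eq:vargap} gives
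\[
F(\bar\x)-F^*\ge\frac{\rho c_p\sqrt\ell}{2\sqrt\kappa}\,d^{-5}\vartheta^{2T+2}-O(1).
\]
As $\Gamma\le\kappa\sqrt{d\ell}\,\rho/(1-p)$, the claim follows for large $\ell$. \qed

\section{Conclusion}

We gave exact reformulations of the robust mean-variance and mean-CVaR problems under general mixture ambiguity. One algorithm solves both, the latter for elliptical regimes, with $O(\sqrt\kappa)$ covariance products per digit of accuracy. This is the order required when there is no ambiguity at all. The weights and radii can therefore be chosen on modeling grounds without affecting the exponent.

Bounded short sales are also covered by the rate. The proof of Theorem \ref{thm:rate} uses only that $\Delta$ is compact and convex, and that $d^{-1/2}\le\|\x\|\le1$ on it. After rescaling $\x$, it applies to any compact convex set on which $0<m\le\|\x\|\le M$, with $(M/m)^2$ in place of $d$.

Some limits should be noted. Our rate is for Algorithm \ref{algo}, and we make no new claim about projected subgradient descent. Where Theorem 3 of \citet{SW} applies, its exponent is built from different constants, and we do not claim that ours is larger on every instance. The CVaR rate does not cover empirical reference laws. Finally, Proposition \ref{prop:cost} relies on the ellipsoid method in $O(K)$ variables. It is a complexity guarantee, and we have not tested the algorithm numerically.

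\section{Appendix}

\subsection{Theorems quoted in Sections 2 and 3}

\begin{Theorem}[Special case of Theorem 2 in \citet{Fan}]\label{thm:fan}
Let $X$ be a nonempty compact convex subset of a Euclidean space, and $Y$ a nonempty convex subset of a vector space. Let $f:X\times Y\to\Real$ be continuous and convex in $x$ for each $y$, and concave in $y$ for each $x$. Then $\min_x\sup_yf=\sup_y\min_xf$.
\end{Theorem}

\begin{Theorem}[Theorem 4.3.13 in \citet{GLS}, for a ball]\label{thm:gls}
Let $f:\Real^n\to\Real$ be convex and given by an oracle that returns its value at a rational point to any requested accuracy. Given rationals $R>\epsilon>0$, an oracle-polynomial time algorithm finds $\y$ with $\|\y\|\le R+\epsilon$ such that $f(\y)\le f(\z)+\epsilon$ whenever $\|\z\|\le R-\epsilon$.
\end{Theorem}

\begin{thebibliography}{99}

\bibitem[Blanchet et~al.(2022)]{BCZ}
J.~Blanchet, L.~Chen and X.~Y. Zhou. Distributionally robust mean-variance portfolio selection with Wasserstein distances. \emph{Management Science}, 68(9), 2022.

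\bibitem[Bubeck et~al.(2015)]{BLS}
S.~Bubeck, Y.~T. Lee and M.~Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.

\bibitem[Doikov and Nesterov(2021)]{DN}
N.~Doikov and Yu.~Nesterov. Optimization methods for fully composite problems. arXiv:2103.12632, 2021.

\bibitem[Fan(1953)]{Fan}
K.~Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39:42--47, 1953.

\bibitem[Gr\"otschel et~al.(1988)]{GLS}
M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Lee et~al.(2015)]{LSW}
Y.~T. Lee, A.~Sidford and S.~C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. arXiv:1508.04874, 2015.

\bibitem[Mohajerin~Esfahani and Kuhn(2018)]{MK}
P.~Mohajerin Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. \emph{Mathematical Programming}, 171:115--166, 2018.

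\bibitem[Nemirovski and Yudin(1983)]{NY}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2004)]{Nes}
Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Niu and Wang(2026)]{NW}
Y.-S. Niu and Y.~Wang. Scalable mean-variance portfolio optimization via subspace embeddings and GPU-friendly Nesterov-accelerated projected gradient. arXiv:2604.02917, 2026.

\bibitem[Rockafellar and Uryasev(2000)]{RU}
R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2(3), 2000.

\bibitem[Shyamalkumar and Wang(2026)]{SW}
N.~D. Shyamalkumar and T.~Wang. Robust optimal portfolio in a mixture setting with partial ambiguity. arXiv:2603.00851, 2026.

\bibitem[Tang and Yang(2023)]{TY}
Q.~Tang and Y.~Yang. Worst-case moments under partial ambiguity. \emph{ASTIN Bulletin}, 53(2), 2023.

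\bibitem[Williams and Seeger(2001)]{WS}
C.~K.~I. Williams and M.~Seeger. Using the Nystr\"om method to speed up kernel machines. \emph{Advances in Neural Information Processing Systems}, 13, 2001.

\bibitem[Zhu and Fukushima(2009)]{ZF}
S.~Zhu and M.~Fukushima. Worst-case conditional value-at-risk with application to robust portfolio management. \emph{Operations Research}, 57(5), 2009.

\bibitem[Zoll and Grimmer(2025)]{ZG}
A.~Zoll and B.~Grimmer. A universally optimal primal-dual method for minimizing heterogeneous compositions. arXiv:2503.07566, 2025.

\end{thebibliography}

\end{document}
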